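# A Sharp Threshold for Causal Graph Search in Secure State Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph search identifies the attacked sensors of a linear system by labeling the sensors in a fixed order and discarding inconsistent partial labelings. In this paper, we determine when such a search can be fast if both its priority rule and the system may be chosen freely. The search must return the exact attacked set. It must also be causal, meaning that the order in which it visits labelings of the first $l$ sensors depends only on their measurements.

We consider $2\bar s$-sparse observable systems with $n$ states, $p$ scalar sensors and $T$ samples per sensor. A random set of $\lfloor\alpha p\rfloor\le\bar s$ sensors is attacked, with worst-case signals and initial state. We show that $n/T=(1-\alpha)(p-2\bar s)$ is a sharp threshold. If $n/T$ is larger by a constant fraction of $p$, every causal search on every system takes exponentially many iterations with high probability. If it is smaller by a constant fraction of $p$, there are noiseless systems on which polynomially many iterations suffice with high probability. For $T=1$ we find the exact exponent. Moreover, we show that the search of Luo, Pajic and Zavlanos is exponential on both sides of the threshold whenever $n/T$ is proportional to $p$, and we give counterexamples to its iteration bound and its optimality.

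## 1 Introduction

Cyber-Physical Systems (CPS) act on measurements that travel over communication networks, and an adversary who controls a few sensors can use them to mislead the controller. Secure state estimation counters this threat with redundancy. The state of a linear system can be recovered despite arbitrary attacks on $\bar s$ sensors exactly when the system stays observable after any $2\bar s$ sensors are deleted (Fawzi et al. 2014, Shoukry & Tabuada 2016). Finding the attacked sensors is a combinatorial task, so it matters how much additional redundancy makes it fast.

In this paper, we study this question for the graph-search approach of Luo, Pajic & Zavlanos (2019), whose algorithm we call the LPZ search. It labels one sensor per level, prefers partial assignments that accuse few sensors, and prunes inconsistent ones. Its authors state a combinatorial bound $N_{\rm upper}$ on the number of iterations. In simulations, including ones with randomly placed attacks, they observe almost linear growth. They note that whether their worst case occurs depends on the system, the window length and the attack signals. It is therefore natural to ask how much a better priority rule and a better system could achieve together.

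We answer this for causal searches that use a fixed sensor order and return the exact attacked set. Let a random fraction $\alpha$ of the $p$ sensors be attacked, with worst-case signals and initial state, and take $\bar s=\lfloor\alpha p\rfloor$ for simplicity. Sparse observability permits any rate $\rho=n/(Tp)$ up to $1-2\alpha$. We prove that the largest rate compatible with polynomial causal search is

$$(1-\alpha)(1-2\alpha).$$

For $\alpha=0.3$ the two limits are $0.4$ and $0.28$. The lower bound holds for every system and every causal priority rule, and it uses no complexity assumption. It is matched by a noiseless system with a staircase output matrix. For $T=1$, the two bounds also match in the exponent at every larger rate. The LPZ search itself is exponential at every constant positive rate. We further show that it can exceed $N_{\rm upper}$ and can accuse an attack-free sensor, and we give a search that is always exact in the noiseless model.

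The closest work on secure estimation consists of upper bounds for particular searches (Shoukry et al. 2017, Luo et al. 2019, An & Yang 2020) and the complexity analysis of Mao et al. (2021), who prove NP-hardness and identify tractable classes. NP-hardness concerns the hardest systems, whereas our lower bound also covers the most favorable one. In coding theory, Jacobs & Berlekamp (1967) and Arıkan (1996) bound the work of sequential decoders on discrete memoryless channels. We take from them the causality condition and the reduction to guessing. Here the measurements are real, the search runs over attack supports, and sparse observability limits where redundancy can be placed. Our construction is a real analogue of convolutional codes with maximum distance profile (Gluesing-Luerssen et al. 2006) and of list tree codes (Braverman & Efremenko 2017). Generic block codes are known to be list decodable up to capacity (Brakensiek et al. 2023), and our analysis uses a sampling argument of Kopparty et al. (2018). To our knowledge, the threshold and the exponent are new.

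Section 2 defines the model, and Section 3 describes our search and our systems. Section 4 states the main results. Section 5 examines the LPZ search, and Section 6 concludes.

## 2 Problem Formulation

### 2.1 Linear Systems under Randomly Placed Attacks

Consider the system

$$\mathbf x(t+1)=A\mathbf x(t),\qquad \mathbf y(t)=C\mathbf x(t)+\mathbf e(t),\tag{1}$$

with $\mathbf x(t)\in\mathbb R^n$ and $\mathbf y(t)\in\mathbb R^p$. We write $[l]=\{1,\dots,l\}$. Stacking $T$ samples of sensor $i$ gives

$$\mathbf Y_i=\mathcal O_i\mathbf x_0+\mathbf e_i\in\mathbb R^T,$$

where $\mathbf x_0$ is the initial state and $\mathcal O_i$ has rows $C_i,C_iA,\dots,C_iA^{T-1}$. The attacked set is $K=\{i:\mathbf e_i\neq0\}$. Its indicator vector $\mathbf b_0$ is the true assignment, and $s=|K|\le\bar s$.

Let $S=p-2\bar s\geq 1$ and $k=n/T$. As in Luo et al. (2019), all systems are *$2\bar s$-sparse observable*: the stacked matrix $\mathcal O_{\mathcal I}$ has rank $n$ whenever $|\mathcal I|\ge S$. This forces $k\le S$.

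In the random attack scheme, $K$ is a uniformly random $s$-subset of $[p]$. A *scenario* assigns to each $K$ an initial state and attack signals with support exactly $K$. For asymptotic statements we fix $\alpha\in(0,1/2)$ and let $p\to\infty$ with

$$s=\lfloor\alpha p\rfloor\le\bar s,\qquad S/p\to\gamma,\qquad k/p\to\rho>0.\tag{2}$$

Thus $\rho\le\gamma\le1-2\alpha$.

Let $h$ denote the binary entropy function in nats. We use the standard estimates $\binom lj\ge e^{lh(j/l)}/(l+1)$ and, for $\theta\le1/2$, $\sum_{j\le\theta l}\binom lj\le e^{lh(\theta)}$. We also use the inequality of Hoeffding (1963): for a fixed set $J$, the count $|K\cap J|$ deviates from its mean by at least $\delta|J|$ in a given direction with probability at most $e^{-2\delta^2|J|}$.

### 2.2 Causal Graph Search

A *node* of level $l$ is a string in $\{0,1\}^l$, in which a one accuses the corresponding sensor. Its *cost* is its number of ones, and its children are obtained by appending a bit. A search begins at the empty string. In each iteration it selects one node whose parent has already been selected. It stops at the first selected node of level $p$ and returns it. We write $N$ for the number of iterations, and set $N=\infty$ if the search does not return $\mathbf b_0$.

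**Definition 1.** A search is *causal* if, for every $l$, the level-$l$ nodes that it selects form an initial segment of a list $\mathcal L_l$ that depends on the measurements only through $\mathbf Y_1,\dots,\mathbf Y_l$. The lists may depend arbitrarily on the system, on $s$ and $\bar s$, and on a random seed independent of the attack.

Consider any best-first search in which the priority and the pruning of a node depend only on that node and the measurements of the sensors it labels, with ties broken in a fixed order. Such a search is causal, because deleting all nodes of level greater than $l$ does not change the order in which the others are selected.

In the noiseless model, the LPZ search works as follows. A node is *admissible* if its cost is at most $\bar s$ and the equations $\mathbf Y_i=\mathcal O_i\mathbf x$ indexed by its zeros have a common solution. Lower cost has priority, and then higher level. Each iteration moves the best node of a queue *frontier* to a set *explored* and generates its admissible children. A child is put in a second queue, *repo*, if a node with the same level and last bit lies in *frontier* or *explored*. Otherwise it is put in *frontier*. When *frontier* is empty, *explored* is cleared and the best node of *repo* is moved to *frontier*. We call the period between two such restarts a *phase*.

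With ties broken in a fixed order, this search is causal too. Nodes of level greater than $l$ never block nodes of level at most $l$, and a phase that starts at a level greater than $l$ stays at such levels.

**Problem 1.** Under (2), find the smallest growth of $N$ that a system and a causal search can jointly guarantee against every scenario.

## 3 Graph Search on Staircase Systems

In this section, we describe the search and the systems that attain our bounds. Fix $0<\delta<(1-2\alpha)/4$ and set

$$L=\lceil\delta^{-2}\ln p\rceil,\qquad a=\lceil(1-\alpha-\delta)L\rceil,\qquad q=\lfloor(1-\alpha-2\delta)L\rfloor .$$

Note that $a-q\ge\delta L$. We divide the sensors into consecutive *blocks* of length $L$. A node is *regular* if every block that it labels completely contains at least $a$ zeros.

A node $\mathbf b$ of level $l$ is *realizable* if there is a state $\mathbf x$ such that, for all $i\le l$,

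$$b_i=0\iff \mathbf Y_i=\mathcal O_i\mathbf x .$$

This is stronger than consistency, since every accused sensor must disagree with $\mathbf x$. It can still be tested by linear algebra. A real affine space is not a finite union of proper affine subspaces, so it suffices to check that the equations of the zeros are solvable and that they imply the equation of no accused sensor.

**Algorithm 1.**

1. Put the empty string in a queue.
2. Select the best node in the queue. Regular nodes come first, then lower levels, then lexicographic order.
3. If its level is $p$, return it together with the state that realizes it.
4. Otherwise, replace it by its realizable children of cost at most $\bar s$, and go to Step 2.

A child always ranks after its parent. Hence the realizable nodes of a level are selected in a fixed order, and Alg. 1 is causal.

Next, we define the system. Let $k$ be an integer and put

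$$r=S-k,\qquad m=\min\{\lfloor k/q\rfloor,\ \lfloor r/(L-q)\rfloor\}.$$

Then $mL\le S$. In the matrix $G\in\mathbb R^{p\times k}$, a row in block $t\le m$ has free entries in its first $tq$ columns and zeros elsewhere. All entries of the remaining rows are free. We choose the free entries algebraically independent over $\mathbb Q$, which holds for almost every choice.

The *staircase system* has state $\mathbf x=(\mathbf z_1,\dots,\mathbf z_T)\in(\mathbb R^k)^T$, with

$$A\mathbf x=(\mathbf z_2,\dots,\mathbf z_T,\mathbf z_1),\qquad C\mathbf x=G\mathbf z_1 .$$

Therefore $\mathcal O_i\mathbf x=(G_i\mathbf z_1,\dots,G_i\mathbf z_T)$. Each of the first $m$ blocks introduces slightly fewer columns of $G$ than it typically has attack-free sensors. Each such block uses up $L-q$ units of the slack $r$ that sparse observability leaves available.

## 4 Optimality and Complexity

### 4.1 Optimality and Worst-Case Complexity

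We first treat arbitrarily placed attacks. For $s=\bar s$, Vandermonde's identity turns the bound stated by Luo et al. (2019) into

$$N_{\rm upper}=(p-\bar s)\left[\binom{p-\bar s}{\bar s}-1\right]+p.\tag{3}$$

**Theorem 1.** *Let (1) be $2\bar s$-sparse observable with $\bar s\ge1$, and let $N_{\rm upper}$ be given by (3).*

*(i) For every attack on at most $\bar s$ sensors, Alg. 1 returns $\mathbf b_0$ and $\mathbf x_0$ within $(p+1)\binom{p-\bar s}{\bar s}\le2N_{\rm upper}$ iterations.*

*(ii) If $n=TS$, then for every deterministic causal search there are an initial state and an attack on $\bar s$ sensors with $N\ge\binom{p-\bar s-1}{\bar s}\ge N_{\rm upper}/p^2$.*

**Proof.** (i) Every prefix of $\mathbf b_0$ is realizable, so the search reaches level $p$. A state that realizes the returned node has the same outputs as $\mathbf x_0$ on at least $S$ sensors. It therefore equals $\mathbf x_0$, and the node equals $\mathbf b_0$.

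Now fix $l$ and encode each realizable level-$l$ node of cost at most $\bar s$ as follows. If it has at least $S$ zeros, cut it after the $S$-th zero. Otherwise, append zeros until it has $S$ of them. Then append ones until it has $\bar s$ ones. If the last zero of the result lies beyond position $l$, the node consists of the first $l$ bits. If not, the $S$ zeros determine the realizing state and hence the node. The encoding is thus injective, and each level has at most $\binom{S+\bar s}{\bar s}$ such nodes.

(ii) Let $l=S+\bar s-1$. By Lemmas 2 and 3 in Appendix A, every $\bar s$-subset of $[l]$ can be attacked so that $\mathbf Y_1=\dots=\mathbf Y_l=0$. These $\binom l{\bar s}$ attacks have distinct prefixes and share one list $\mathcal L_l$. One prefix is therefore absent from the list or has position at least $\binom l{\bar s}$. ∎

### 4.2 Complexity under Randomly Placed Attacks

Our main results solve Problem 1 in terms of the exponent

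$$\mathcal E=\frac{h(\alpha)}{\alpha(1-\alpha)}\,\max\{0,\ \rho-(1-\alpha)\gamma\}.\tag{4}$$

**Theorem 2.** *Let (2) hold with $\rho>(1-\alpha)\gamma$, and consider any sequence of $2\bar s$-sparse observable systems.*

*(i) There are a constant $c=c(\alpha,\gamma,\rho)>0$ and a scenario in which every causal search has $N\ge e^{cp}$ with probability $1-e^{-\Omega(p)}$.*

*(ii) If $T=1$, then for every $\eta>0$ there is a scenario in which, for all large $p$, every causal search has $\mathbb E\ln N\ge(\mathcal E-\eta)p$.*

**Proof.** Until about $k/(1-\alpha)$ sensors have been read, the attack-free ones do not determine the state. Sparse observability then implies that they determine the outputs of at most $S-k$ attacked sensors. The other attacked sensors can be hidden, and the search has to guess their positions. Appendix A gives the full argument. ∎

**Theorem 3.** *Let (2) hold with $k$ an integer. Let $\eta>0$, and let $\delta$ be sufficiently small in terms of $\alpha,\gamma,\rho,\eta$. For all large $p$, the staircase system is $2\bar s$-sparse observable. Moreover, with probability at least $1-1/p$ over $K$, Alg. 1 satisfies the following for all initial states and attack signals.*

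*(i) If $\rho<(1-\alpha)\gamma$, then $N\le p^{c'}$, where $c'$ depends only on $\delta$.*

*(ii) In all cases, $N\le e^{(\mathcal E+\eta)p}$.*

**Proof.** With the stated probability $\mathbf b_0$ is regular, and then only regular nodes are selected. The main step is to show that no measurements make more than polynomially many regular nodes realizable within the first $m$ blocks. Appendix B gives the full argument. ∎

Alg. 1 always has $N\le2^{p+1}$, so Theorem 3 also gives $\mathbb E\ln N\le(\mathcal E+\eta)p+O(1)$. For $T=1$, the best achievable limit of $p^{-1}\mathbb E\ln N$ is therefore exactly $\mathcal E$.

**Remark 1 (Scope of the lower bounds).** The scenarios of Theorem 2 can be multiplied by any constant, and zero noise satisfies every noise bound. The lower bounds thus also hold in the noisy model of Luo et al. (2019), with every attack above their detection threshold. If a search is unaffected by adding $\mathcal O_i\mathbf x$ to each $\mathbf Y_i$, as the LPZ search is, then the initial state can be arbitrary.

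**Remark 2 (Long windows).** Theorem 2 holds for every $T$, including part (ii), if $k$ is replaced by the geometric multiplicity of a real eigenvalue $\mu$ of $A$. On its eigenspace, $\mathcal O_i\mathbf x=(C_i\mathbf x)\mathbf v$ with $\mathbf v=(1,\mu,\dots,\mu^{T-1})$. It suffices to take the $T=1$ scenario for the restricted system and multiply each attack value by $\mathbf v$.

## 5 Case Studies of the LPZ Search

In this section, we compare the LPZ search with these limits. The results hold for any way of breaking ties.

### 5.1 Complexity

**Lemma 1.** *Suppose that $i,i+1\in K$, and that some $\mathbf d$ satisfies $\mathcal O_i\mathbf d=\mathbf e_i$ and $\mathcal O_j\mathbf d=0$ for all attack-free $j<i$. Then the LPZ search selects every admissible node of cost less than $|K\cap[i]|$.*

**Proof.** Let $u_j$ be the length-$j$ prefix of the returned node. The zeros of $u_p$ include $S$ attack-free sensors, so their common solution is $\mathbf x_0$ and $u_p$ accuses all of $K$.

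We claim that $u_i$ or $u_{i+1}$ passes through *repo*. If $u_i$ does not, then $u_{i-1}$ and $u_i$ are selected in the same phase. The child $u_{i-1}0$ is admissible, as witnessed by $\mathbf x_0+\mathbf d$. After $u_{i-1}$ is expanded, some level-$i$ node $v$ ending in $0$ therefore lies in *frontier* or *explored*. The parent of $v$ was selected in this phase no later than $u_{i-1}$. Selected costs never decrease within a phase, so $v$ costs no more than $u_{i-1}$, and strictly less than $u_i=u_{i-1}1$. Hence $v$ is expanded before $u_i$. Its child $v1$ is admissible, so a level-$(i+1)$ node ending in $1$ is present when $u_i$ is expanded. This sends $u_{i+1}=u_i1$ to *repo* and proves the claim.

At some restart, the best node of *repo* thus has cost at least $|K\cap[i]|$. If a cheaper admissible node had not been selected by then, its shortest unselected prefix would lie in *repo* with higher priority, a contradiction. ∎

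**Proposition 1.** *Let (2) hold. For every sequence of $2\bar s$-sparse observable systems, there is a scenario in which the LPZ search takes $e^{\Omega(p)}$ iterations with probability $1-e^{-\Omega(p)}$.*

**Proof.** The rank of $\mathcal O_{[i]}$ increases at no fewer than $k$ indices $i\le S$. From these we can choose at least $k/4$ indices $i\ge k/2$ whose pairs $\{i,i+1\}$ are disjoint. The law of $K$ is that of independent choices with probability $s/p$, conditioned on an event of probability at least $1/(p+1)$. So $K$ contains one of the pairs, except with probability at most $(p+1)(1-s^2/p^2)^{k/4}$. For that pair, choose $\mathbf d\in\ker\mathcal O_{[i-1]}$ with $\mathcal O_i\mathbf d\ne0$, and set $\mathbf e_i=\mathcal O_i\mathbf d$.

Let $j=\lfloor\alpha k/4\rfloor$. With probability $1-e^{-\Omega(p)}$, we have $|K\cap[\lceil k/2\rceil]|>j$ and $|[j]\setminus K|\ge j/2$. There are then at least $2^{j/2}$ level-$j$ nodes that accuse all of $K\cap[j]$. They are admissible, and Lemma 1 shows that all are selected. ∎

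**Example 1.** Let $n=T=1$, $s=\bar s$, $p=2s+1$ and $C=(1,\dots,1)^\top$. Let the first $s$ sensors all report $\mathbf x_0+1$. Every string of length $s-2$ is admissible, so Lemma 1 with $i=s-1$ gives at least $2^{s-2}$ iterations. On the other hand, (3) gives $N_{\rm upper}=s^2+3s+1$. The iteration bound in Section 4.2 of Luo et al. (2019) therefore fails for every $s\ge9$. Its proof treats any $S+1$ sensors that include an attacked one as inconsistent, which is not the case when the attacked sensors agree with each other.

### 5.2 Optimality

**Example 2.** Let $A=\operatorname{diag}(1,2,3)$, $T=3$, $p=13$ and $\bar s=4$. Set $C_2=(0,0,1)$ and $C_1=C_4=C_8=(1,0,1)$, and let all other rows be $(1,1,1)$. Each sensor determines exactly the coordinates in the support of its row. Any five sensors include a full row, so the system is $8$-sparse observable.

Let $\mathbf x_0=0$ and $K=\{3,6,7\}$. Sensor 3 reports the outputs of the state $(1,1,0)$, and sensors 6 and 7 report those of $(0,2,0)$. The maximal consistent sets are $[13]\setminus K$, $\{2,3\}$ and $\{1,2,4,6,7,8\}$. The LPZ search runs as follows.

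| Phase | Nodes selected, in order |
|---|---|
| 1 | root, 0, 00, 001, 0010, 00100, 01, 1, 001001, 00101, 001010, 0010100, 00101000, 0011, 001010001, 00101001, 0010011, 0010100011 |
| 2 | 10, 100, 1001, 101, 1010, 10100, 101001, 10011, 1010011, 10100110, …, 1010011000000 |

In Phase 1, the true prefix 00100110 is sent to *repo* because 00101000 has been explored. Phase 2 starts from 10, the only node of cost one in *repo*, and reaches level 13. The output accuses $\{1,3,6,7\}$, although sensor 1 is attack-free. Since $s<\bar s$ and there is no noise, this contradicts the optimality theorem in Section 4.1 of Luo et al. (2019).

### 5.3 Discussion

These results do not conflict with the simulations of Luo et al. (2019), which use $T=n$, so that $k=1$, together with randomly drawn attack signals.

Theorem 2 limits a method and does not say that every such system is hard. For example, when $T=1$ and $C$ is a Vandermonde matrix with $n=S$, Reed–Solomon decoding finds the attacked sensors with polynomially many arithmetic operations. Above the threshold, a polynomial method must therefore leave the class of Section 2.2, for instance by using later measurements to rank early assignments.

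Theorem 3 is an existence result for noiseless measurements and exact arithmetic. We have not optimized the degree $c'$, and we make no claim about conditioning.

## 6 Conclusion

We showed that exact causal graph search with a fixed sensor order has a sharp threshold at $n/T=(1-\alpha)(p-2\bar s)$ under randomly placed attacks with worst-case signals. At any constant rate above it, no system and no priority rule avoids exponential work. At any constant rate below it, noiseless staircase systems admit a polynomial search with high probability. For $T=1$, the optimal exponent is (4). The exact exponent for general systems with $T>1$, and the effect of choosing the sensor order from the data, remain open.

## A Proof of Theorem 2

Let $r=S-\lceil k\rceil$. For a level $l$, let $Z=[l]\setminus K$. We call a sensor $i\in K\cap[l]$ *exposed* if $\ker\mathcal O_Z\subseteq\ker\mathcal O_i$, and we denote the set of exposed sensors by $U$.

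**Lemma 2.** *If $|Z|<k$, then $|U|\le r$.*

**Proof.** Otherwise, form a set of $S$ sensors from $Z$, from $r+1$ exposed sensors, and from $\lceil k\rceil-1-|Z|$ further sensors. The exposed sensors add no rank. The observability matrix of this set therefore has rank at most $T(\lceil k\rceil-1)<n$, which contradicts sparse observability. ∎

**Lemma 3.** *Fix a nonzero $\mathbf u\in\mathbb R^T$. There is a scenario in which $\mathbf Y_i=\mathbf u$ for $i\in U$ and $\mathbf Y_i=0$ for $i\in[l]\setminus U$.*

**Proof.** For each attacked $i\le l$ that is not exposed, $\mathcal O_i$ vanishes only on a proper subspace of $\ker\mathcal O_Z$. Choose $\mathbf x_0\in\ker\mathcal O_Z$ outside these subspaces, and rescale it so that $\mathcal O_i\mathbf x_0\ne\mathbf u$ for all $i\in U$. For $i\le l$, the signal $\mathbf e_i=\mathbf Y_i-\mathcal O_i\mathbf x_0$ is then nonzero exactly when $i\in K$. Attacked sensors beyond $l$ receive arbitrary nonzero signals. ∎

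Since $\rho>(1-\alpha)\gamma$, we can choose $\lambda$ with

$$\frac{\gamma-\rho}{\alpha}<\lambda<\frac{\rho}{1-\alpha}<1 .$$

Let $l=\lfloor\lambda p\rfloor$, and let $\boldsymbol\beta$ be the length-$l$ prefix of $\mathbf b_0$. Choose $\zeta>0$ such that

$$\alpha+\zeta<1/2,\qquad(1-\alpha+\zeta)\lambda<\rho,\qquad\gamma-\rho<(\alpha-2\zeta)\lambda .$$

We call $\boldsymbol\beta$ *typical* if its fraction of ones is within $\zeta$ of $\alpha$. This has probability $1-e^{-\Omega(p)}$. For large $p$, a typical prefix has $|Z|<k$, and so $|U|\le r\le(\alpha-2\zeta)l$ by Lemma 2.

The scenarios below do not depend on the search, so we may fix its random seed. A search that returns $\mathbf b_0$ must select $\boldsymbol\beta$. Hence $N$ is at least the position $R$ of $\boldsymbol\beta$ in $\mathcal L_l$.

**Part (i).** We use the scenario of Lemma 3, in which $\mathcal L_l$ is determined by $U$. Typical prefixes give rise to at most $e^{lh(\alpha-2\zeta)}$ lists. Hence at most $e^{cp+lh(\alpha-2\zeta)}$ typical prefixes have $R\le e^{cp}$. Prefixes of equal cost are equally likely, so each typical prefix has probability at most $(l+1)e^{-lh(\alpha-\zeta)}$. Therefore

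$$\Pr[N\le e^{cp}]\le e^{-\Omega(p)}+(l+1)\,e^{cp-l[h(\alpha-\zeta)-h(\alpha-2\zeta)]}.$$

The claim follows with $c=\lambda[h(\alpha-\zeta)-h(\alpha-2\zeta)]/2$.

**Part (ii).** Now $\mathcal O_i=C_i$. For $i\le l$, let $\chi_i=1$ if $C_i$ lies in the span of $\{C_j:j\in Z\setminus\{i\}\}$, and let $\chi_i=0$ otherwise. Then $U=\{i\in K\cap[l]:\chi_i=1\}$. Define

$$V=\{i\in Z:\chi_i=1\}.$$

Every linear relation among the rows indexed by $Z$ is supported in $V$.

We first construct a scenario in which the first $l$ measurements depend only on $V$. Fix reals $g_1,\dots,g_l$ that are linearly independent over the countable field $\mathbb F$ generated by the entries of $C$. Put $\mathbf Y_i=0$ for $i\in V$ and $\mathbf Y_i=g_i$ for $i\in[l]\setminus V$.

The equations $C_j\mathbf x=\mathbf Y_j$, $j\in Z$, are solvable, because the measurements vanish on the support of every relation. For $i\in U$, the value of $C_i\mathbf x$ on the solution set is an $\mathbb F$-linear combination of $\{g_j:j\in Z\}$, so it differs from $g_i$. For every other attacked $i\le l$, the value of $C_i\mathbf x$ is not constant on the solution set. Some solution $\mathbf x_0$ therefore disagrees with all of $K\cap[l]$. Setting $\mathbf e_i=\mathbf Y_i-C_i\mathbf x_0$ for $i\le l$, and attacking the rest of $K$ arbitrarily, gives the scenario.

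We may assume that $N$ is always finite, since otherwise there is nothing to prove. The pair $(V,R)$ determines $\boldsymbol\beta$, and $R\le2^l$. Comparing the law of $R$ with the law on $[2^l]$ proportional to $1/j$ gives the entropy bound

$$H(\boldsymbol\beta\mid V)\le H(R)\le\mathbb E\ln N+\ln(1+l).\tag{5}$$

We bound the left side by leaving out one bit at a time, as in the analysis of erasure decoding by Ashikhmin et al. (2004). Let $\boldsymbol\beta_{-i}$ denote $\boldsymbol\beta$ without its $i$-th bit. The indicator $\chi_i$ is a function of $\boldsymbol\beta_{-i}$, and so is

$$\pi_i=\Pr[\beta_i=1\mid\boldsymbol\beta_{-i}]=\frac{s-\sum_{j\in[l]\setminus\{i\}}\beta_j}{p-l+1}.$$

Since $\lambda<1$, Hoeffding's inequality gives $\mathbb E|\pi_i-\alpha|\to0$ uniformly in $i$.

If $\chi_i=0$, adding row $i$ to the rows of $Z\setminus\{i\}$ creates no new relation, so $V$ is the same for both values of $\beta_i$. By the chain rule,

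$$H(\boldsymbol\beta\mid V)\ge\sum_{i\le l}H(\beta_i\mid V,\boldsymbol\beta_{-i})\ge\sum_{i\le l}\mathbb E[(1-\chi_i)h(\pi_i)]=h(\alpha)\Big(l-\sum_{i\le l}\mathbb E\chi_i\Big)-o(p).$$

On the other hand, Lemma 2 gives

$$\alpha\sum_{i\le l}\mathbb E\chi_i=\sum_{i\le l}\mathbb E[\chi_i\pi_i]+o(p)=\mathbb E|U|+o(p)\le r+o(p).$$

Combining these bounds with (5), we obtain

$$\mathbb E\ln N\ge h(\alpha)\Big(\lambda-\frac{\gamma-\rho}{\alpha}\Big)p-o(p).$$

The coefficient of $p$ tends to $\mathcal E$ as $\lambda\uparrow\rho/(1-\alpha)$, which completes the proof. ∎

## B Proof of Theorem 3

A square submatrix of $G$ whose diagonal entries are free is nonsingular, because its determinant is a nonzero integer polynomial in the free entries. We use this fact repeatedly.

**Sparse observability.** Given $S=k+r$ rows of $G$, keep the last $k$. The $j$-th kept row has index at least $r+j$. If it lies in block $t\le m$, then

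$$j\le tL-r\le tL-m(L-q)\le tq,$$

so its $j$-th entry is free. The same is true if it lies beyond block $m$. The kept rows are therefore independent, and the staircase system is $2\bar s$-sparse observable.

**Candidates.** A *$t$-staircase* is a $tL\times tq$ matrix $M$ with the zero pattern of the first $t$ blocks of $G$ and algebraically independent free entries. We divide its columns into $t$ consecutive *groups* of size $q$. Any $q$ rows of block $j$, restricted to group $j$, form a nonsingular matrix.

Given $\mathbf y\in\mathbb R^{tL}$, we say that $\mathbf z$ *agrees* with row $i$ if $M_i\mathbf z=y_i$. A *$j$-candidate* is a vector $\mathbf z\in\mathbb R^{jq}$ that agrees with at least $a$ rows in each of the first $j$ blocks. For $u\le j$, its *$u$-prefix* consists of its first $uq$ coordinates and is a $u$-candidate.

**Lemma 4.** *Let the first nonzero group of $\mathbf d$ be group $u$, and let $u\le v\le t$. Then $M\mathbf d$ has fewer than $q(v-u+1)$ zeros in blocks $u,\dots,v$.*

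**Proof.** Take the smallest $v$ for which this fails. Form a square matrix from the first $q(v-u+1)$ rows in blocks $u,\dots,v$ at which $M\mathbf d$ vanishes, and from groups $u,\dots,v$. If the $j$-th of these rows lies in block $w$, then $j\le q(w-u+1)$, by the minimality of $v$ when $w<v$ and trivially when $w=v$. The diagonal entries are thus free and the matrix is nonsingular. It annihilates the corresponding part of $\mathbf d$, which is nonzero, a contradiction. ∎

**Lemma 5.** *Let $Q=(3/\delta)^{3/\delta}$. For every $t\ge1$, every $t$-staircase and every $\mathbf y$, there are at most $Q^{1+\log_{3/2}t}$ $t$-candidates.*

**Proof.** *Step 1.* Let $D_j$ be the dimension of the linear span of the $j$-candidates. We show that

$$\sum_{j\le t}D_j\le t/\delta.\tag{6}$$

Let $F_0=\mathbb Q(\mathbf y)$, and let $F_j$ be obtained from $F_{j-1}$ by adjoining the $Ljq$ free entries of block $j$. The last group of a $j$-candidate is determined by its earlier groups and $q$ agreements in block $j$. By induction, every $j$-candidate has its coordinates in $F_j$.

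Choose $D_j$ linearly independent $j$-candidates, and let $F'\subseteq F_j$ be generated over $F_{j-1}$ by their last groups. The transcendence degree of $F'$ over $F_{j-1}$ is at most $qD_j$. If a row $i$ of block $j$ agrees with $\nu_i$ of the chosen candidates, its free entries satisfy $\nu_i$ independent linear equations over $F'$. Then $\nu_i$ of these entries lie in the field generated over $F'$ by the others. Since $\sum_i\nu_i\ge aD_j$, we obtain

$$\operatorname{trdeg}(F_j/F_{j-1})\le Ljq-(a-q)D_j .$$

The field $F_0$ has transcendence degree at most $tL$ over $\mathbb Q$, while $F_t$ contains $\sum_jLjq$ algebraically independent numbers. Summing over $j$ gives $(a-q)\sum_jD_j\le tL$, which implies (6).

*Step 2.* The interval $[2t/3,t]$ contains more than $t/3$ integers. By (6), one of them, say $v$, has $D:=D_v\le3/\delta$. Let $u=\lceil t/3\rceil$, so that $u\le v$ and $v-u+1\ge t/3$. We show that the $v$-candidates have at most $Q$ distinct $u$-prefixes, by adapting the sampling argument of Kopparty et al. (2018).

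Let $W_0$ be the span of the $v$-candidates. Draw rows $i_1,\dots,i_D$ independently and uniformly from the first $v$ blocks, and let $W_j$ be the subspace of $W_0$ annihilated by the first $j$ of them. Let $\tau$ be the least $j\ge 0$ such that every vector of $W_j$ has zero $u$-prefix. We say that the sample *certifies* a $v$-candidate $\mathbf z$ if $\tau$ exists and $\mathbf z$ agrees with $i_1,\dots,i_\tau$. Two candidates certified by the same sample differ by a vector of $W_\tau$, so they have the same $u$-prefix.

Fix a $v$-candidate $\mathbf z$, and suppose that $W_j$ contains a vector $\mathbf d$ whose first nonzero group is $u'\le u$. By Lemma 4, at least

$$(a-q)(v-u'+1)\ge\delta Lt/3$$

rows agree with $\mathbf z$ and do not annihilate $\mathbf d$. The next row drawn is one of these with conditional probability at least $\delta/3$, and it then lowers the dimension. At most $D$ such steps are needed, so $\mathbf z$ is certified with probability at least $(\delta/3)^D\ge1/Q$. These events are disjoint for candidates with different $u$-prefixes, which proves the claim.

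*Step 3.* Let $\Lambda(t)$ be the supremum of the number of $t$-candidates over all $t$-staircases and all $\mathbf y$, with $\Lambda(0)=1$. By Step 2, the $t$-candidates have at most $Q$ distinct $u$-prefixes. Fix one of them and subtract its contribution from $\mathbf y$. Its extensions are then $(t-u)$-candidates of the $(t-u)$-staircase formed by the remaining blocks and groups. Hence $\Lambda(t)\le Q\,\Lambda(\lfloor2t/3\rfloor)$, and the lemma follows. ∎

**Counting iterations.** By Hoeffding's inequality, a block has fewer than $a$ attack-free sensors with probability at most $e^{-2\delta^2L}\le p^{-2}$. So $\mathbf b_0$ is regular with probability at least $1-1/p$. In that case the queue always contains a regular node, namely a prefix of $\mathbf b_0$, and only regular nodes are selected. It remains to count the regular realizable nodes for arbitrary measurements.

We first reduce to $T=1$. Choose one realizing state $\mathbf x=(\mathbf z_1,\dots,\mathbf z_T)$ for each realizable node. Choose $\boldsymbol\xi\in\mathbb R^T$ that is orthogonal to none of the finitely many nonzero residuals $\mathbf Y_i-\mathcal O_i\mathbf x$, and put $y_i=\boldsymbol\xi^\top\mathbf Y_i$. Each realizable node $\mathbf b$ then satisfies $b_i=0\iff G_i\mathbf z=y_i$, where $\mathbf z=\sum_j\xi_j\mathbf z_j$.

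For $t\le m$, a regular realizable node of level $tL$ is determined by a $t$-candidate. By Lemma 5, there are $p^{O(1)}$ such nodes. Here and below, the constant in $O(1)$ depends only on $\delta$.

Let $k'=k-mq$ and $m'=\lceil k'/a\rceil$. The zeros of a regular node in the first $m$ blocks determine the first $mq$ coordinates of $\mathbf z$. The next $m'$ blocks, if the node covers them, contain at least $k'$ zeros, and these determine the remaining coordinates. All later bits are then fixed. A block of a regular node has at most $e^{Lh(\alpha+\delta)}$ patterns, and an incomplete block has at most $2^L=p^{O(1)}$. Summing over the levels gives

$$N\le p^{O(1)}e^{m'Lh(\alpha+\delta)}\le p^{O(1)}\exp\Big(\frac{h(\alpha+\delta)}{1-\alpha-\delta}\,k'\Big).\tag{7}$$

By the definition of $m$, we have $k'\le q+\max\{0,\ k-rq/(L-q)\}$. Moreover,

$$\frac1p\Big(k-\frac{rq}{L-q}\Big)\ \longrightarrow\ \rho-(\gamma-\rho)\,\frac{1-\alpha-2\delta}{\alpha+2\delta}=\frac{\rho-(1-\alpha-2\delta)\gamma}{\alpha+2\delta}.$$

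If $\rho<(1-\alpha)\gamma$ and $\delta$ is small, this limit is negative. Then $k'\le q=O(\ln p)$ for large $p$, and (7) proves (i). In general, (7) gives

$$\limsup_{p\to\infty}\frac{\ln N}{p}\le\frac{h(\alpha+\delta)\,\max\{0,\ \rho-(1-\alpha-2\delta)\gamma\}}{(1-\alpha-\delta)(\alpha+2\delta)},$$

uniformly in the measurements. The right side tends to $\mathcal E$ as $\delta\to0$, which proves (ii). ∎
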